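# The Exact Trade-off Between Preemptions and Latency in Learning-Augmented Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Blue, Im, and Lindermayr showed that underestimates $\hat p_j\le p_j$ of the job sizes allow a constant competitive ratio for total completion time with a number of preemptions that is logarithmic in the prediction error. We determine exactly how far this can be improved. For every $b>1$, the best deterministic ratio with $\sum_j\log_b(p_j/\hat p_j)+O(n)$ preemptions is, as an infimum,
$$c(b)=\Big(\frac1{\ln b}-\frac1{b-1}\Big)^{-1}.$$
This holds on a single machine, on identical machines, under restricted assignment, and on unrelated machines against the non-migratory optimum. The ratio $c(b)$ grows like $\ln b$, whereas the ratio of multi-level feedback is at least $1+\sqrt b$. Against the migratory optimum on unrelated machines, the best ratio lies strictly between $c(b)$ and $c(b)+1$. Limited preemption thus makes heterogeneous machines harder than a single machine, although both have ratio $2$ when preemption is free.

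## 1 Introduction

Predictions can give an online algorithm some of the information that worst-case analysis denies it. In non-clairvoyant scheduling, where a job reveals its size only by completing, predicted sizes have mostly been used to reduce latency [PSK18].

Blue, Im, and Lindermayr [BIL26] use them to reduce preemption instead, measured against the benchmark $D=\sum_j(1+\log_2(p_j/\hat p_j))$. On a single machine, their algorithm PMLF preempts a job whenever its processed amount reaches a power of $b=1+\delta$ above its prediction, and it is $2b$-competitive. On unrelated machines, their algorithm SNAP is $14.48(1+\varepsilon)$-competitive with $O(D/\varepsilon^3)$ preemptions.

The classical lower bounds [MPT94] cover the two ends of this trade-off. With unlimited preemption, the best ratio for $n$ jobs is $2n/(n+1)$. With a sublogarithmic number of preemptions, it is $\Omega(n)$. We determine the curve between these ends.

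### 1.1 Summary of our results

**Problem setup:** There are $n$ jobs, all available at time $0$. Job $j$ has an unknown size $p_j>0$ and a prediction $\hat p_j>0$, and machine $i$ processes it at a known rate $\lambda_{ij}\ge0$. The objective is $\sum_jC_j$. All algorithms are deterministic, as in [BIL26].

A *piece* is a maximal interval during which one job runs on one machine, and schedules have finitely many pieces. The number of preemptions is the number of pieces minus $n$, so it includes migrations. Let
$$D_b=\sum_j\max\{0,\log_b(p_j/\hat p_j)\}.$$
For underestimates, $D=D_2+n$. We call an algorithm *$b$-parsimonious* if, for some function $\Gamma$, it makes at most $D_b+\Gamma(n)$ preemptions whenever $\hat p\le p$.

We write $\mathsf{opt}$ for the optimum with preemption and migration. This is the benchmark of [BIL26] and our default. We write $\mathsf{opt}^{\rm np}$ for the non-preemptive optimum, which here equals the non-migratory one.

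Our bounds come from the increasing, strictly convex function $G(x)=(b^x-1)/(b-1)$ on $[0,1]$. Define
$$\frac1{c_n(b)}=\frac1n\sum_{u=1}^nG\Big(\frac un\Big)=\frac1{n(1-b^{-1/n})}-\frac1{b-1},\qquad \frac1{c(b)}=\int_0^1G(x)\,dx .$$
Then $c_n(b)$ increases to $c(b)>2$ as $n\to\infty$. Our results are the following.

- **Single machine:** No $b$-parsimonious algorithm beats the ratio $c_n(b)$ on $n$ jobs (Theorem 2.1). This is tight for every $n$ and $b$ (Corollary 3.5). The limits $b\to1$ and $b\to\infty$ are $2n/(n+1)$ and $n$, which recovers both classical bounds.
- **Unrelated machines:** Our algorithm STAIR makes $D_b+O_{b,\varepsilon}(n)$ preemptions, of which only $O_{b,\varepsilon}(n)$ are migrations. Its cost is at most $(c(b)+\varepsilon)\,\mathsf{opt}^{\rm np}$ and less than $(c(b)+1)\,\mathsf{opt}$ (Corollary 3.5). In particular, $c(b)$ is the optimal ratio on identical machines and under restricted assignment.
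- **A separation:** Against $\mathsf{opt}$, the optimal ratio is strictly larger than $c(b)$ for every $b$, already on related machines with two speeds (Theorem 4.1).

Some values are given below.

| $b$ | optimal ratio $c(b)$ | PMLF, lower bound | PMLF, guarantee in [BIL26] | STAIR on unrelated machines, against $\mathsf{opt}$ |
|---|---|---|---|---|
| 2 | 2.26 | 2.41 | 4 | 3.02 |
| 16 | 3.40 | 5 | 32 | 4.28 |
| 1024 | 6.98 | 33 | 2048 | 7.97 |

Since $c(b)=2+\frac13\ln b+O(\ln^2b)$ near $b=1$, the optimal coefficient of $D$ for ratio $2+\varepsilon$ on a single machine is $(1+o(1))\frac{\ln2}{3\varepsilon}$. For a large ratio $c$, it is $(1+o(1))\frac{\ln 2}{c}$.

**Handling overestimation.** Suppose that all sizes are at least $1$ and that at most $g$ jobs are overestimated. The additional number of preemptions in [BIL26] is $O(g\varepsilon^{-2}\log p_{\max})$ on a single machine and $O(g\varepsilon^{-4}\log p_{\max})$ on unrelated machines. We show that an additional $g\log_bp_{\max}$ preemptions preserve our ratios (Theorem 3.6), and that this coefficient is best possible for large $g$ (Theorem 2.4).

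### 1.2 Our approaches and contributions

The lower bound uses the standard adversary, which reports no completion until some time and then reveals that all jobs were almost finished [MPT94, JSSW25]. To withstand it, an algorithm must keep the processed amounts balanced at all times, although each piece changes only one of them. We track their order statistics, which interlace from one piece to the next. After exponential averaging over the pieces, interlacing forces geometric growth in the rank, regardless of the order in which jobs are served. Chebyshev's sum inequality then gives the exact bound.

The extremal schedule serves the jobs cyclically, each piece being $b^{1/n}$ times as long as the previous one. Such schedules are familiar from ray search and contract scheduling [Gal80, ZCC03].

STAIR runs this cyclic schedule on every machine. It borrows from SNAP the use of epochs that end after a $\beta$-fraction of the jobs make progress. Its analysis adds up the epochs by superadditivity, following Jäger, Lindermayr, and Megow [JLM25]. SNAP loses a factor of $4$ by rounding the fractional Proportional Fairness allocation. We avoid this loss by using an integral equilibrium assignment, in the spirit of SelfishMigrate [IKMP14].

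For the separation, we add many very slow machines to one fast machine. The optimum profits by placing waiting jobs on them. A stability version of the lower bound shows that a parsimonious algorithm with ratio near $c(b)$ leaves them almost unused.

### 1.3 Further related work

**Costly preemption.** Edmonds et al. [ECBD03] relate the number of preemptions to the competitive ratio for jobs with speed-up curves. Bridges [Bri26] analyzes common geometric thresholds with an additive price per preemption, without a matching lower bound for general policies. Jäger et al. [JSSW25, JKSW26] study preemptions that destroy progress. The lower bound in [JKSW26] also uses a Chebyshev inequality, applied at a single time.

**Unrelated machines.** Jäger, Lindermayr, and Zondervan [JLZ26] proved that Proportional Fairness is $2$-competitive when preemption is free. The gap between $\mathsf{opt}^{\rm np}$ and $\mathsf{opt}$ on related machines, which drives our separation, is studied in [ELSS17].

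## 2 Single machine

We begin with the lower bound, on one machine of unit speed.

**Theorem 2.1.** *For every $b>1$ and $n\ge2$, every $b$-parsimonious algorithm has competitive ratio at least $c_n(b)$ on instances with $n$ jobs and $\hat p_j=1\le p_j$.*

Let $a=b^{1/n}$. Consider vectors $f(0)=0,f(1),f(2),\dots$ in $\mathbb R^n_{\ge0}$ such that consecutive vectors differ in at most one coordinate. Let $Q_1(i)\le\dots\le Q_n(i)$ be the sorted entries of $f(i)$, and put
$$W(i)=\sum_kQ_k(i),\qquad F(i)=\sum_k(n-k+1)Q_k(i).$$
Thus $F(i)$ is the single-machine optimum for the sizes $f(i)$. For $i\ge1$ and $k<n$, put
$$\Delta_k(i)=Q_{k+1}(i-1)-Q_k(i),\qquad Z(i)=\sum_{k=1}^{n-1}k(n-k)\Delta_k(i).$$
For a horizon $N$ and a sequence $X$, write $\langle X\rangle=\sum_{i=1}^Na^{-i}X(i)$. The term with $Z$ in the next lemma is needed only in Section 4.

**Lemma 2.2.** *All $\Delta_k(i)$ are nonnegative, and for every $N$,*
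$$\langle F\rangle+\frac{\langle Z\rangle}{2b^2}\le\frac n{c_n(b)}\langle W\rangle .$$

*Proof.* At least $k$ of the $k+1$ smallest entries of $f(i-1)$ are unchanged in $f(i)$, so $\Delta_k(i)\ge0$.

Since $f(0)=0$, shifting the summation index gives $\langle\Delta_k\rangle\le\langle Q_{k+1}\rangle/a-\langle Q_k\rangle$. Hence $z_k=a^{-k}\langle Q_k\rangle$ satisfies $z_{k+1}-z_k\ge\langle\Delta_k\rangle/b$.

Let $S=\sum_{k=1}^na^k\le nb$. We have $(a+\dots+a^u)/S=G(u/n)$, and summing over $u$ gives $\sum_k(n-k+1)a^k/S=n/c_n(b)$. Expanding the products, as in the proof of Chebyshev's inequality, yields
$$\begin{aligned}
S\Big(\frac n{c_n(b)}\langle W\rangle-\langle F\rangle\Big)&=\sum_{k<k'}a^{k+k'}(k'-k)(z_{k'}-z_k)\\
&\ge\frac1b\sum_{u=1}^{n-1}\langle\Delta_u\rangle\sum_{k\le u<k'}(k'-k)=\frac n{2b}\langle Z\rangle .
\end{aligned}$$
The last step uses that the inner sum equals $u(n-u)n/2$. Dividing by $S$ proves the lemma. ∎

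Fix an algorithm and the predictions. The *endless run* is the algorithm's schedule when no completion is ever reported. Let $q(t)$ be the vector of processed amounts at time $t$ in this run. On the instance $p=q(t)+\mathbf 1$, the algorithm follows the endless run until time $t$ and completes nothing by then. A $c$-competitive algorithm therefore satisfies, in any machine environment,
$$nt/c\le\mathsf{opt}(q(t)+\mathbf 1).\tag{1}$$

**Lemma 2.3.** *Let $c<c_n(b)$ and $K=(1/c-1/c_n(b))^{-1}$. If the algorithm is $c$-competitive for all $p\in[1,T+1]^n$, then its endless run begins at least $n\log_b\frac T{nK}$ pieces before time $T$.*

*Proof.* Let $M$ be the number of these pieces. For $i\le M$, let $t_i$ be the end of the $i$-th piece, cut off at $T$. For $i>M$, let $t_i=T$. Apply Lemma 2.2 to $f(i)=q(t_i)$, and let $N\to\infty$.

We have $W(i)\le t_i$, and (1) gives $nt_i/c\le F(i)+n^2$. Hence
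$$\frac nc\langle t\rangle\le\frac n{c_n(b)}\langle t\rangle+\frac{n^2}{a-1},$$
that is, $\langle t\rangle\le nK/(a-1)$. The terms with $i>M$ alone give $\langle t\rangle\ge Ta^{-M}/(a-1)$. Thus $a^M\ge T/(nK)$. ∎

*Proof of Theorem 2.1.* Suppose the algorithm is $c$-competitive with $c<c_n(b)$. By continuity, $c<c_n(b')$ for some $b'\in(1,b)$. By Lemma 2.3 with base $b'$, the algorithm makes at least $n\log_{b'}\frac T{nK}-n$ preemptions on the instance $q(T)+\mathbf 1$.

By concavity of the logarithm, this instance has $D_b\le n\log_b(T/n+1)$. Since $b'<b$, the number of preemptions exceeds $D_b+\Gamma(n)$ for large $T$. ∎

**The ratio of PMLF.** In the endless run of PMLF, consider the moment at which a fraction $\phi$ of the jobs have received $b^{k+1}$ and the others $b^k$. For $\phi=1/(1+\sqrt b)$ and $n,k\to\infty$, inequality (1) gives
$$c\ge\frac{2(1+\phi(b-1))}{1+\phi^2(b-1)}=1+\sqrt b .$$

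**Handling overestimations.** Guarding against overestimates costs preemptions even when the predictions turn out to be exact.

**Theorem 2.4.** *Let $c<c_g(b)$, $K=(1/c-1/c_g(b))^{-1}$, and $P>1$. Suppose an algorithm is $c$-competitive whenever all sizes are at least $1$ and at most $g$ jobs are overestimated. Then it makes at least $g\log_b\frac{P-1}{gK}-g$ preemptions on $g$ jobs with $p_j=\hat p_j=P$.*

*Proof.* With these predictions, every $p\in[1,P]^g$ is admissible. The run on $p=\hat p$ agrees with the endless run until time $T=P-1$. Apply Lemma 2.3. ∎

## 3 Unrelated machines

We now give a matching algorithm. The only assumption on the predictions is
$$\mathsf{opt}^{\rm np}(\hat p)\le\mathsf{opt}^{\rm np}(p),\tag{2}$$
which holds in particular for underestimates. We use the following known facts, where jobs of size zero complete at time $0$.

- **(F1)** In a non-preemptive schedule without idle time, the $r$-th last job $j$ on machine $i$ contributes $rp_j/\lambda_{ij}$ to the objective. So $\mathsf{opt}^{\rm np}$ is the cost of a minimum matching of jobs to *slots* $(i,r)$ [Hor73, BCS74]. As a minimum of nonnegative linear functions of $p$, it is homogeneous, monotone, and superadditive.
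- **(F2)** On unrelated machines, $\mathsf{opt}(p+p')\ge\mathsf{opt}(p)+\mathsf{opt}(p')$ for all $p,p'\ge0$ [JLZ26, Theorem 1.2 and Section 4.3].
- **(F3)** We have $\mathsf{opt}^{\rm np}\le1.81\,\mathsf{opt}$ [Sit17]. The two optima coincide on identical machines [McN59] and under restricted assignment, that is, when all $\lambda_{ij}\in\{0,1\}$ [Sit05].

### 3.1 Algorithm: STAIR

The parameters are $b>1$ and $\beta\in(0,1/4]$. Let $A_1=\mathsf{opt}^{\rm np}(\hat p)$. The algorithm uses the predictions only through this number.

STAIR runs in epochs $k=1,2,\dots$. Let $J_k$ be the set of unfinished jobs when epoch $k$ starts, and let $n_k=|J_k|$. Time is measured from the start of the epoch.

1. **Assign the jobs.** Choose an assignment $\pi$ of $J_k$ to the machines that maximizes $\prod_j\lambda_{\pi(j)j}/\prod_ih_i!$, where $h_i=|\pi^{-1}(i)|$. This is a minimum matching in which slot $(i,r)$ costs $\ln(r/\lambda_{ij})$ for job $j$.
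2. **Reserve time cyclically.** On a machine with $h\ge1$ jobs, number the jobs $0,\dots,h-1$. For every $r\in\mathbb Z$, reserve the interval $[b^{r/h},b^{(r+1)/h})$ for job $r\bmod h$. Let $\tau_j(s)$ be the time reserved for $j$ in $(0,s]$.
3. **Run the jobs.** Let $\ell_k=\beta^2A_k/n$. During $[0,\ell_k]$, run each job $j$ once, for $\tau_j(\ell_k)$ time units. Afterwards, follow the reservations. A machine idles during time given to a completed job.
4. **End the epoch.** Stop at the first time $L_k\ge\ell_k$ by which at least $\beta n_k$ jobs of $J_k$ have completed. Set $A_{k+1}=\max\{A_k,n_kL_k\}$.

Since $n_k-n_{k+1}\ge\beta n_k$, we have
$$\sum_kn_k\le\frac n\beta,\qquad\sum_kn_k\ln\frac n{n_k}\le\frac1\beta\int_0^n\ln\frac nx\,dx=\frac n\beta.\tag{3}$$

Call epoch $k$ *short* if $L_k=\ell_k$ and *long* otherwise. In a short epoch, $A_{k+1}=A_k$. In a long epoch, let $Y_k$ be the set of jobs in $J_k$ that do not complete strictly before $L_k$. Then $|Y_k|>(1-\beta)n_k$.

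Fix a long epoch $k$, and define
$$y_j=\lambda_{\pi(j)j}/h_{\pi(j)},\qquad v_j=h_{\pi(j)}\tau_j(L_k).$$
Each job $j\in Y_k$ receives exactly $y_jv_j$ units of work in the epoch. Moving $j$ to another machine $i$ would multiply the objective of Step 1 by $\lambda_{ij}/((h_i+1)y_j)$. Therefore
$$\lambda_{ij}\le(h_i+1)y_j\qquad\text{for all machines }i\text{ and all }j\in J_k.\tag{4}$$

The next two lemmas show that the work done in the epoch is expensive for the optimum too.

**Lemma 3.1.** *Every $S\subseteq J_k$ satisfies $\sum_{j\in S}v_j\ge n_kL_k\,G(|S|/n_k)$.*

*Proof.* Fix $u$ of the $h$ jobs on one machine. At a time $s=b^{r/h}$, the $h$ values $\tau_j(s)$ sum to $s$ and form a geometric progression with ratio $b^{1/h}$. So the values of the $u$ fixed jobs sum to at least $sG(u/h)$. Both sides are affine between consecutive such times, so the inequality holds for all $s>0$.

Let $u_i$ be the number of jobs of $S$ on machine $i$. By Jensen's inequality,
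$$\sum_{j\in S}v_j\ge L_k\sum_{i:h_i\ge1}h_iG(u_i/h_i)\ge n_kL_k\,G(|S|/n_k).\qquad∎$$

Define the increasing functions
$$H(x)=\int_0^xG(x-z)\,dz,\qquad\tilde H(x)=\int_0^xe^{-z}G(x-z)\,dz .$$
On $[0,1]$ they satisfy $\tilde H\le H\le1/2$.

**Lemma 3.2.** *For every $S\subseteq J_k$,*
$$\mathsf{opt}^{\rm np}(y_jv_j\mid j\in S)\ge n_kL_k\,H\Big(\frac{|S|}{n_k}\Big),\qquad\mathsf{opt}(y_jv_j\mid j\in S)\ge n_kL_k\,\tilde H\Big(\frac{|S|}{n_k}\Big).$$

*Proof.* Write $N=n_k$ and $u=|S|$. Let $\omega(z)=z$ for the first bound and $\omega(z)=1-e^{-z}$ for the second. Put $\omega_0=0$ and $\omega_r=\omega((r-\frac12)/N)$ for $r\ge1$. We first show that in both cases the optimum is at least $\sum_{r=1}^u\omega_rv_r$ for a suitable numbering of $S$.

*Non-preemptive schedules.* Give slot $(i,r)$ the value $r/(h_i+1)$. By (F1) and (4), a job $j$ in a slot of value $x_j$ contributes at least $x_jv_j$.

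We claim that any $d\le N$ distinct slots have total value at least $d^2/(2N)$. Exactly $N$ slots have value below $1$, namely those with $r\le h_i$. So the $d$ cheapest slots consist of the first $d_i\le h_i$ slots of each machine $i$. By Cauchy–Schwarz, their total value is
$$\sum_i\frac{d_i(d_i+1)}{2(h_i+1)}\ge\sum_{i:h_i\ge1}\frac{d_i^2}{2h_i}\ge\frac{d^2}{2N}.$$

Number the jobs so that $v_1\ge\dots\ge v_u$. By the claim, $x_1+\dots+x_d\ge d^2/(2N)=\omega_1+\dots+\omega_d$ for all $d\le u$. Summation by parts gives $\sum_rx_rv_r\ge\sum_r\omega_rv_r$.

*Arbitrary schedules.* Number the jobs so that $C_1\ge\dots\ge C_u$, and measure the work on job $j$ in units of $y_j$. Job $j$ then has size $v_j$, and by (4) its rate on machine $i$ is at most $h_i+1$.

Jobs $r,\dots,u$ all finish by time $C_r$. At any time, their total rate is at most $N$ plus the number of them that are unfinished. Hence
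$$v_r+\dots+v_u\le NC_r+(C_r+\dots+C_u).$$
Let $\varphi_r=1-(1+1/N)^{-r}$, which satisfies $N(\varphi_r-\varphi_{r-1})+\varphi_r=1$. Multiplying the $r$-th inequality by $\varphi_r-\varphi_{r-1}$ and summing gives $\sum_r\varphi_rv_r\le\sum_rC_r$. Finally, $\varphi_r\ge\omega_r$, because for $r\le N$,
$$r\ln\Big(1+\frac1N\Big)\ge\frac r{N+1/2}\ge\frac{r-1/2}N .$$

*Conclusion.* Let $\gamma_r=G((u-r+1)/N)$, so that $\gamma_{u+1}=0$. By Lemma 3.1,
$$\sum_r\omega_rv_r=\sum_r(\omega_r-\omega_{r-1})(v_r+\dots+v_u)\ge NL_k\sum_r\omega_r(\gamma_r-\gamma_{r+1}).$$
On the interval $I_r=[\frac{r-1}N,\frac rN]$, the function $\omega$ is increasing, and by concavity its mean is at most $\omega_r$. The function $z\mapsto G'(u/N-z)$ is decreasing, and its integral over $I_r$ is $\gamma_r-\gamma_{r+1}$. Chebyshev's integral inequality on each $I_r$, followed by integration by parts, gives
$$\sum_r\omega_r(\gamma_r-\gamma_{r+1})\ge\int_0^{u/N}\omega(z)\,G'\Big(\frac uN-z\Big)dz=\int_0^{u/N}\omega'(z)\,G\Big(\frac uN-z\Big)dz .$$
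This is $H(u/N)$ in the first case and $\tilde H(u/N)$ in the second. ∎

We bound the preemptions first. The point is that $A_k$ can become large only if most unfinished jobs have a large prediction error.

**Theorem 3.3.** *STAIR makes at most $n/\beta$ migrations, and its number of preemptions is at most*
$$\frac{D_b}{1-2\beta}+O\Big(\frac n\beta\Big(1+\log_b\frac1\beta\Big)\Big).$$

*Proof.* Jobs change machines only between epochs, so (3) bounds the migrations.

In epoch $k$, a machine with $h\ge1$ jobs has at most $h$ pieces until time $\ell_k$ and at most $2+h\log_b(L_k/\ell_k)$ pieces afterwards. Also,
$$\frac{L_k}{\ell_k}\le\frac{A_{k+1}}{A_k}\cdot\frac n{n_k}\cdot\frac1{\beta^2}.$$
By (3), the total number of pieces is therefore at most
$$\sum_kn_k\log_b\frac{A_{k+1}}{A_k}+O\Big(\frac n\beta\Big(1+\log_b\frac1\beta\Big)\Big).$$

Consider an epoch with $A_{k+1}>A_k$. It is long, and $A_{k+1}=n_kL_k$. Let $\theta_k=H(\beta)A_{k+1}/A_1$ and $S=\{j\in Y_k:p_j/\hat p_j<\theta_k\}$. If $|S|\ge\beta n_k$, then Lemma 3.2 and (F1) give
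$$H(\beta)A_{k+1}\le\mathsf{opt}^{\rm np}(y_jv_j\mid j\in S)\le\mathsf{opt}^{\rm np}(p_j\mid j\in S)<\theta_kA_1,$$
a contradiction. So at least $(1-2\beta)n_k$ jobs have $p_j/\hat p_j\ge\theta_k$. Charge $\log_b(A_{k+1}/A_k)$ to each of them.

Job $j$ is charged only while $A_{k+1}/A_1\le(p_j/\hat p_j)/H(\beta)$. Telescoping its charges and summing over the jobs gives
$$(1-2\beta)\sum_kn_k\log_b\frac{A_{k+1}}{A_k}\le D_b+n\log_b\frac1{H(\beta)} .$$
Since $G(x)\ge x/b$, we have $H(\beta)\ge\beta^2/(2b)$, and the theorem follows. ∎

We turn to the competitive ratio.

**Theorem 3.4.** *Under assumption (2), the total completion time of STAIR satisfies*
$$\mathsf{alg}\le\frac{1+\beta}{H(1-\beta)}\,\mathsf{opt}^{\rm np}(p)\qquad\text{and}\qquad\mathsf{alg}\le\frac{1+\beta}{\tilde H(1-\beta)}\,\mathsf{opt}(p).$$

*Proof.* Let $B$ be either $\mathsf{opt}^{\rm np}(p)/H(1-\beta)$ or $\mathsf{opt}(p)/\tilde H(1-\beta)$. Apply Lemma 3.2 with $S=Y_k$ in every long epoch. The amounts of work that job $j$ receives in these epochs sum to at most $p_j$. So superadditivity, (F1) or (F2), gives
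$$\sum_{k\text{ long}}n_kL_k\le B .$$
By (2), (F3), and $\tilde H\le H\le1/2$, we also have $A_1\le B$. Hence $A_k\le B$ for all $k$. By (3),
$$\sum_{k\text{ short}}n_kL_k\le\frac{\beta^2B}n\sum_kn_k\le\beta B .$$
Since $\mathsf{alg}\le\sum_kn_kL_k$, the theorem follows. ∎

We have $H(1)=1/c(b)$. Define $\tilde c(b)=1/\tilde H(1)$. With $x=\frac{\ln b}{b-1}\in(0,1)$, integration gives
$$c(b)=\frac{\ln b}{1-x},\qquad\tilde c(b)=\frac{1+\ln b}{1-x+x/e}=\frac{(1-x)(c(b)+1)+(x/e)\cdot e}{(1-x)+x/e}.$$
So $\tilde c(b)$ is a proper weighted average of $c(b)+1>3$ and $e$. In particular, $\tilde c(b)<c(b)+1$.

**Corollary 3.5.** *Let $b>1$ and $\varepsilon>0$.*

1. *There is an algorithm for unrelated machines that makes at most $D_b+O_{b,\varepsilon}(n)$ preemptions and $O_{b,\varepsilon}(n)$ migrations. Under (2), its cost is at most $(c(b)+\varepsilon)\,\mathsf{opt}^{\rm np}$ and at most $(\tilde c(b)+\varepsilon)\,\mathsf{opt}$.*
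2. *There is a $b$-parsimonious algorithm for a single machine that is $(c_n(b)+\varepsilon)$-competitive on $n$ underestimated jobs.*

*Proof.* Run STAIR with the base $b'=b^{1/(1-2\beta)}$, for which $D_{b'}/(1-2\beta)=D_b$. As $\beta\to0$, the ratios in Theorem 3.4 tend to $c(b)$ and $\tilde c(b)$. This proves the first part.

For the second part, take $\beta\le1/n$, so that $Y_k=J_k$ in every long epoch. The single-machine optimum is the sum, over $u$, of the total size of the $u$ smallest jobs. By Lemma 3.1, the optimum for the work of a long epoch is thus at least $n_kL_k/c_{n_k}(b')\ge n_kL_k/c_n(b')$. The proof of Theorem 3.4 now applies with $B=c_n(b')\,\mathsf{opt}(p)$. It gives the ratio $(1+\beta)c_n(b')$, which tends to $c_n(b)$ as $\beta\to0$. ∎

### 3.2 When predictions include overestimation

**Theorem 3.6.** *Suppose that all $p_j\ge1$ and that at most $g\le n$ jobs are overestimated, where $g$ is known. Then the ratios of Corollary 3.5(1) are achievable with $D_b+g\log_bp_{\max}+O_{b,\varepsilon}(n)$ preemptions.*

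*Proof.* Choose a set $S$ of $g$ jobs that minimizes $\mathsf{opt}^{\rm np}(\hat p_j\mid j\notin S)$, using a minimum matching of size $n-g$. Some candidate set contains all overestimated jobs, so the minimum is at most $\mathsf{opt}^{\rm np}(p)$. Also, $\mathsf{opt}^{\rm np}(1\mid j\in S)\le\mathsf{opt}^{\rm np}(p)$.

Let $\tilde p_j=1$ for $j\in S$ and $\tilde p_j=\hat p_j$ otherwise. Interleaving the two optimal schedules from the end of each machine at most doubles every slot index. So $\mathsf{opt}^{\rm np}(\tilde p)\le4\,\mathsf{opt}^{\rm np}(p)$, and the predictions $\tilde p/4$ satisfy (2). Replacing $\hat p$ by $\tilde p/4$ increases $D_b$ by at most $g\log_bp_{\max}+n\log_b4$. ∎

## 4 A separation for related machines

We show that $\mathsf{opt}^{\rm np}$ cannot be replaced by $\mathsf{opt}$ in the bound $(c(b)+\varepsilon)\,\mathsf{opt}^{\rm np}$, by any algorithm.

**Theorem 4.1.** *For every $b>1$, there is an $\varepsilon>0$ such that no $b$-parsimonious algorithm is $(c(b)+\varepsilon)$-competitive on related machines with two speeds, even if $\hat p_j=1\le p_j$ for all $j$.*

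Let $\mu=1/c(b)\in(0,1/2)$. In this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $b$. Let $\eta$ be the reciprocal of a sufficiently large integer, and set
$$\nu=\eta^8,\qquad n=\eta^{-17},\qquad\sigma=\nu/n,\qquad a=b^{1/n}.$$
There are $n$ jobs, one *fast* machine of speed $1$, and $n$ *slow* machines of speed $\sigma$. Suppose for a contradiction that a $b$-parsimonious algorithm is $1/(\mu-\nu^2)$-competitive, and consider its endless run.

An *event* is the end of a fast piece or the start of a slow piece. There are infinitely many events. Otherwise, all jobs but one would receive bounded fast work. Then $\mathsf{opt}(q(t)+\mathbf 1)$ would be at most $t+n\nu t$ plus a constant, contradicting (1).

Let $t_1\le t_2\le\cdots$ be the times of the events. The instance $q(t)+\mathbf 1$ has $D_b\le n\log_b(2t/n+1)\le\log_a(t+1)$, and distinct events belong to distinct pieces. By parsimony, $a^{-i}t_i$ is therefore bounded away from zero for large $i$. Hence $\langle t\rangle\to\infty$ as the horizon $N$ grows.

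Let $f(i)$ be the vector of work done in the fast pieces whose ends are among the first $i$ events. Define $Q_k,W,F,\Delta_k,Z$ from $f$ as in Section 2. Let $x_i=F(i)/(nt_i)\le1$, and let $S_i\le\nu t_i$ be the total slow work until time $t_i$.

The first claim measures what the optimum gains from the slow machines.

**Claim 4.2.** *For all large $i$, we have $x_i\ge\mu+\nu x_i^2/4-S_i/t_i-2\nu^2$. Consequently, $x_i\ge\mu-2\nu$ and $t_{i+n+1}=O(t_i)$.*

*Proof.* Given sizes $p_1\ge\dots\ge p_n$, run the shortest unfinished job on the fast machine and every other job on its own slow machine. Since $\sigma C_{r+1}\le p_{r+1}\le p_r$, we get $C_r=C_{r+1}+p_r-\sigma C_{r+1}$, where $C_{n+1}=0$. The total completion time is thus $\sum_r\varphi(r)p_r$, where
$$\varphi(r)=\sum_{u=0}^{r-1}(1-\sigma)^u\le r-\frac{\sigma r(r-1)}4 .$$
As $\varphi$ is increasing, $\sum_r\varphi(r)p_r$ is an upper bound on $\mathsf{opt}(p)$ for *every* numbering of the jobs.

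Apply this to $p=q(t_i)+\mathbf 1$. At most one job has fast work that is not counted in $f(i)$. Give that job the number $1$, and number the others by non-increasing $f(i)$. Using $\varphi(1)=1$, $\varphi(r+1)\le\varphi(r)+1$, and $\varphi(r)\le n$, inequality (1) gives
$$(\mu-\nu^2)nt_i\le\sum_k\varphi(n-k+1)Q_k(i)+t_i+nS_i+n^2 .$$
By Cauchy–Schwarz, $\sum_k(n-k+1)^2Q_k(i)\ge F(i)^2/t_i$. Dividing by $nt_i$, we obtain
$$\mu-\nu^2\le x_i-\frac{\nu x_i^2}4+\frac{S_i}{t_i}+\Big(\frac\sigma4+\frac1n+\frac n{t_i}\Big).$$
The bracket is at most $\nu^2$ for large $i$. This proves both bounds on $x_i$.

For the growth bound, let $h=\lfloor\mu n/4\rfloor$. The vectors $f(i)$ and $f(i+h)$ differ in at most $h$ coordinates. Scheduling those jobs last gives
$$\mu nt_{i+h}/2\le F(i+h)\le ht_{i+h}+nt_i .$$
So $t_{i+h}\le4t_i/\mu$, and we iterate this $O(1)$ times. ∎

Define the *slack* of event $i$ as
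$$\psi(i)=2\big(F(i)-(\mu-2\nu)nt_i\big)+n\big(t_i-W(i)\big)+Z(i).$$
For large $i$, all three terms are nonnegative. Comparing the Riemann sum with the integral of $G$ gives $\mu\le1/c_n(b)\le\mu+1/n$. So Lemma 2.2 yields
$$\langle F\rangle+\mu n\langle t-W\rangle+\frac{\langle Z\rangle}{2b^2}\le(\mu+\nu^2)\,n\langle t\rangle.\tag{5}$$
Since $\langle t\rangle\to\infty$, the finitely many initial events are negligible. Hence $\langle\psi\rangle=O(\nu)\,n\langle t\rangle$ for large $N$.

Let $M=n\lceil\log_b\eta^{-4}\rceil$, so that $a^{-M}\le\eta^4$. Call a large index $i$ *good* if
$$t_{i-M}<\eta^3t_i\qquad\text{and}\qquad\sum_{i-M<i'\le i}\psi(i')\le\eta^4n^2t_i .$$
Give each index $i\le N$ the weight $a^{-i}t_i/\langle t\rangle$, so that the weights sum to $1$. By Markov's inequality, the large indices that violate the first condition have weight at most $a^{-M}/\eta^3\le\eta$. Those that violate the second have weight at most
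$$\frac{M\cdot O(\nu)\,n}{\eta^4n^2}=O\Big(\eta^4\log\frac1\eta\Big).$$
So the good indices have weight $1-O(\eta)$ for large $N$.

The second claim shows that the algorithm has gained little from the slow machines at these indices.

**Claim 4.3.** *If $i$ is good, then $S_i=O(\eta)\,\nu t_i$.*

*Proof.* Scale time and work so that $t_i=1$. Every event with a time in $[\eta^3,1)$ has its index in $(i-M,i]$. We count the slow pieces that meet $(\eta,1)$.

*Pieces that start in $[\eta^3,1)$.* At such a start $i'$, we have $f(i')=f(i'-1)$. Therefore
$$Z(i')=\sum_{k<k'}\big(Q_{k'}(i')-Q_k(i')\big)=(n+1)W(i')-2F(i').$$
This gives $\psi(i')\ge(1-2\mu)nt_{i'}=\Omega(\eta^3n)$. Since $i$ is good, there are $O(\eta n)$ such pieces.

*Pieces that start before $\eta^3$.* Let $r=\eta n$, and suppose that $2r$ such pieces are still running at time $\eta$. They belong to distinct jobs, and these jobs together receive at most $\eta^3$ fast work until time $\eta$. Hence
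$$\sum_{k\le2r}Q_k(i')\le\eta^3\qquad\text{whenever }t_{i'}<\eta.\tag{6}$$

Choose $i_0$ so that $i_0+n$ is the last event before time $\eta$. By Claim 4.2, $t_{i_0}=\Omega(\eta)$, so $i_0>i-M$. Moreover,
$$(\mu-2\nu)nt_{i_0}\le F(i_0)\le n^2Q_{n-2r}(i_0)+2rt_{i_0},$$
and so $Q_{n-2r}(i_0)=\Omega(\eta/n)$.

Let $d=n-3r$. For $r<k\le2r$, the definition of $\Delta$ telescopes to
$$Q_k(i_0+d)=Q_{k+d}(i_0)-\sum_{u=1}^d\Delta_{k+d-u}(i_0+u).$$
Sum this over the $r$ values of $k$. Since $k+d>n-2r$, the terms $Q_{k+d}(i_0)$ add up to $\Omega(\eta^2)$. No $\Delta$-term occurs twice, and all have subscripts in $[r,n-r]$. Their sum is therefore at most
$$\frac1{r(n-r)}\sum_{i-M<i'\le i}Z(i')\le2\eta^3 .$$
For small $\eta$, this contradicts (6) at $i'=i_0+d$.

Thus $O(\eta n)$ slow pieces meet $(\eta,1)$, and each does at most $\sigma$ work there. The slow work before time $\eta$ is at most $\eta\nu$. The total is $O(\eta)\,\nu$. ∎

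*Proof of Theorem 4.1.* For small $\eta$, Claims 4.2 and 4.3 give $x_i\ge\mu+\nu\mu^2/20$ at every good index. Every other large index has $x_i\ge\mu-2\nu$, and the weight of the initial indices tends to $0$. For large $N$, the weighted mean of the $x_i$ therefore satisfies
$$\frac{\langle F\rangle}{n\langle t\rangle}\ge\mu+\frac{\nu\mu^2}{20}-O(\eta\nu)>\mu+\nu^2 .$$
This contradicts (5). The theorem follows with $\varepsilon=1/(\mu-\nu^2)-1/\mu$. ∎

## 5 Conclusions

A budget of $\sum_j\log_b(p_j/\hat p_j)+O(n)$ preemptions allows deterministic ratios arbitrarily close to $c(b)$, and none below it. The same curve describes one machine, identical machines, restricted assignment, and unrelated machines against the non-migratory optimum.

Against the migratory optimum, we have only placed the optimal ratio in the interval $(c(b),\tilde c(b)]$, which has length less than $1$. Its exact value remains open. Our bounds concern the total number of preemptions, and the constant in the $O(n)$ term grows as $\varepsilon\to0$. We do not know whether the same curve can be reached with a separate preemption bound for each job, as PMLF provides.
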